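# Online Uncoded Storage Elastic Computing: The Cost of Not Knowing the Number of Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** In elastic computing, virtual machines (VMs) join and leave while a computation is running. Centralized storage assignments are designed for a known pool of $L$ VMs. Huang et al. removed this assumption by letting each VM store a random fraction $p$ of the data, and found the optimal computation time for that assignment. In this paper, we determine how far it can be improved when $L$ is still unknown but each joining VM receives an index. We assume uncoded and arbitrarily divisible data, a fixed $p$, arbitrary speeds, and no stragglers.

We show that one assignment can match the minimax centralized computation time for all $L$, all available sets, all speeds and all tolerated data losses. The least total storage that allows this is $pL+\Theta(L^{1/3})$ copies of the data. If no VM may store more than $p$, we show that the centralized design for a pool of $\rho L$ VMs can be matched for all large $L$ when $\rho>4$, and cannot when $\rho<4$. The random assignment corresponds to an infinite pool.

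## I. Introduction

Low-priority VMs may be preempted or added between the steps of a computation. Yang et al. [1] used coded storage to absorb these events. Later work treated heterogeneous speeds and storage [2], transition waste [3], and uncoded storage [4]. A standard centralized choice for uncoded storage is the Maddah-Ali–Niesen (MAN) assignment [5], which depends on the size of the pool.

Huang et al. [6] proposed Decentralized Uncoded Storage Elastic Computing (DUSEC), where the pool is unknown. As in [7], each VM stores each dataset independently with probability $p$. Let $q=1-p$. For $N$ available VMs with speeds $s[1]\le\dots\le s[N]$, a fraction $q^N$ of the data is lost, and the optimal time to compute the rest is

$$\max_{n\in[N]}\frac{q^{N-n}-q^N}{s[1]+\dots+s[n]}.\tag{1}$$

Their experiments suggest that this is close to centralized performance.

An unknown pool does not force independent storage, because the server can tell each joining VM an index. We ask how close such an *online* assignment can come to the centralized optimum.

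Two earlier works are closest to this question. Jin et al. [8] assign cache contents by arrival order in coded caching, by cycling through a MAN assignment of fixed size. The online rounding of Naor, Srinivasan and Wajc [9], read as a storage assignment, keeps $\lfloor pL\rfloor$ or $\lceil pL\rceil$ copies of every dataset on the first $L$ VMs and never loses more data than independent storage. Keeping the right number of copies is not enough, however. Our converse shows that this rounding is slower than the centralized optimum by a factor $e^{\Omega(L)}$ for some speeds.

Our contributions, for fixed $p$ and the model of Section II, are the following.

1. We construct one online assignment that matches the centralized optimum for every $L$, using $O(L^{1/3})$ additional copies of the data in total. The $n$-th VM stores a fraction $p+O(n^{-2/3})$.
2. We prove that $\Omega(L^{1/3})$ additional copies are necessary when speeds are unrestricted. The peak excess up to $L$ must have this order even if only exact computation is required and a slowdown of $e^{o(L^{1/3})}$ is allowed.
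3. With no additional storage, we prove that not knowing $L$ asymptotically costs a factor of exactly $4$ in the pool size. The assignments that approach this factor are never slower than (1).

The converse in item 2 uses an idea from constrained coding: keeping a running sum within a range $B$ costs entropy of order $B^{-2}$ per symbol [10]. A similar balance produces the cube-root scale of constrained Brownian paths [11]. The constant $4$ comes from Hardy's inequality [12].

*Notation Convention.* We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$ and $(x)_k=x(x-1)\cdots(x-k+1)$. The symbol $|\cdot|$ denotes cardinality for sets of VMs and measure for sets of datasets. Throughout, $0<p<1$ and $q=1-p$. We use $0/0=0$, and $x/0=\infty$ for $x>0$.

## II. Problem Formulation

### A. Online Storage Assignment and Heterogeneous Computation Speeds

As in [6], the task is a sum of one message per dataset, and the number of datasets tends to infinity. We identify the datasets with the points of $[0,1]$.

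An *online assignment* is a sequence $\mathcal Z=(\mathcal Z_1,\mathcal Z_2,\dots)$ of measurable subsets of $[0,1]$. A joining VM receives the smallest index $n$ not in use and stores $\mathcal Z_n$ until it is preempted. If at most $L$ VMs have ever been present together, all indices lie in $[L]$. Our converses also cover deterministic rules that inspect the current system, since such a rule produces a fixed sequence as long as VMs only join.

For a uniformly random dataset, let $X_n$ indicate that it lies in $\mathcal Z_n$. Every law of a binary sequence arises in this way, so we describe assignments by the law of $X$. Define

$$u(\mathcal T)=\Pr[X_n=0\text{ for all }n\in\mathcal T],\qquad C_n=X_1+\dots+X_n.$$

**Excess Storage.** The excess storage of the first $L$ VMs is $R_L=\sum_{n\le L}|\mathcal Z_n|-pL$.

**Computation Time.** Let $\mathcal N$ be the available set, with speeds $s[n]>0$, and let $\epsilon\in[0,1]$ be the tolerated loss. The server chooses disjoint sets $\mathcal S_n\subseteq\mathcal Z_n$, $n\in\mathcal N$, of total measure at least $1-\epsilon$. The time $c_{\mathcal Z}(\mathcal N,\mathbf s,\epsilon)$ is the least possible value of $\max_n|\mathcal S_n|/s[n]$. It is infinite if no such sets exist.

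### B. The Centralized Benchmark

For integers $0\le k\le m$ and real $t\ge0$, let

$$h(m,t,k)=\prod_{i=0}^{k-1}\Big(1-\frac t{m-i}\Big)_+.$$

For integer $t\le m$, this is the probability that a uniform $t$-subset of $[m]$ misses $k$ given positions. It is convex and nonincreasing in $t$, being a product of nonnegative functions with these properties.

The MAN assignment for a pool of $L$ VMs places each dataset on a uniform $t$-subset, where $t\in\{\lfloor pL\rfloor,\lceil pL\rceil\}$ has mean $pL$. Any $k$ VMs then miss a fraction $u_L(k)=\mathbb E\,h(L,t,k)$. Denote its computation time by $c_L(\mathbf s,\epsilon)$.

**Definition 1.** Let $\Lambda\ge L$. An assignment *matches pool $\Lambda$ on $[L]$* if $c_{\mathcal Z}(\mathcal N,\mathbf s,\epsilon)\le c_\Lambda(\mathbf s,\epsilon)$ for all $\mathcal N\subseteq[L]$, all $\mathbf s$ and all $\epsilon$. It is *universal* if it matches pool $L$ on $[L]$ for every $L$.

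**Lemma 1.**

(a) For every assignment,
$$c_{\mathcal Z}(\mathcal N,\mathbf s,\epsilon)=\max_{\mathcal T\subseteq\mathcal N}\frac{(u(\mathcal T)-\epsilon)_+}{\sum_{n\in\mathcal N\setminus\mathcal T}s[n]}.\tag{2}$$

(b) MAN is minimax. That is, take any assignment on $L$ VMs with total storage at most $pL$, any $\epsilon$, and any list of $N\le L$ speeds. These speeds can be given to $N$ of the VMs so that the time is at least $c_L(\mathbf s,\epsilon)$.

(c) An assignment matches pool $\Lambda$ on $[L]$ if and only if $u(\mathcal T)\le u_\Lambda(|\mathcal T|)$ for all $\mathcal T\subseteq[L]$.

The proof, by standard flow and averaging arguments, is in Appendix A. Substituting $u(\mathcal T)=q^{|\mathcal T|}$ and $\epsilon=q^N$ in (2) recovers (1). Since $u_\Lambda(k)\to q^k$ as $\Lambda\to\infty$, DUSEC is the centralized design for an infinite pool.

## III. Main Results

**Theorem 1 (Optimal Excess Storage).** There are absolute constants $a,A>0$ such that the following hold for every $p\in(0,1)$.

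(a) Some universal assignment has $|\mathcal Z_n|=p+O_p(n^{-2/3})$ and, for all $L$,
$$R_L\le A\big((pqL)^{1/3}+1/p\big).$$

(b) Every universal assignment has, for all sufficiently large $L$,
$$R_L\ge a\Big(\frac{pqL}{\ln(2/p)}\Big)^{1/3}.$$

(c) The bound in (b) holds for $\max_{n\le L}R_n$ under a weaker requirement: $c_{\mathcal Z}(\mathcal N,\mathbf s,0)\le\Gamma_L\,c_L(\mathbf s,0)$ for all $L$, all $\mathcal N\subseteq[L]$ and all $\mathbf s$, where $1\le\Gamma_L<\infty$ and $\ln\Gamma_L=o(L^{1/3})$.

The order in $L$ is therefore exact, and the dependence of the leading term on $p$ is determined up to a factor of order $\ln^{1/3}(2/p)$. We have not optimized the constants.

For comparison, independent random storage is not universal at any storage fraction below $1$, because it always loses some data. Parts (b) and (c) are proved in Appendix C, using speed vectors with unbounded ratios.

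### A. Achievability Proof of Theorem 1

We begin with an example, on the speeds used in [6], of why additional storage is needed.

**Example 1.** Let $p=1/2$ and $\mathbf s=[1,2,5,5]$. The values $u_4(0),\dots,u_4(4)$ are $1,\frac12,\frac16,0,0$, so $c_4(\mathbf s,0)=1/13$.

Suppose a universal assignment had $|\mathcal Z_n|=1/2$ for $n\le4$. Since $u_2(2)=0$, the sets $\mathcal Z_1,\mathcal Z_2$ partition the data. Since $u_4(3)=0$, every dataset has two copies among the first four VMs, so $\mathcal Z_3,\mathcal Z_4$ also partition the data.

The four values $u(\{i,j\})$ with $i\in\{1,2\}$ and $j\in\{3,4\}$ then sum to $1$. Give speed $5$ to a pair with $u(\{i,j\})\ge1/4$. By (2), the time is at least $1/12>1/13$, a contradiction. $\square$

The construction uses independent blocks of VMs, each close to a MAN assignment. A complete block of size $b$ will cost $O(1)$ additional copies, and the last, incomplete block will require a reserve of $O(\sqrt b)$ copies. Balancing $L/b$ with $\sqrt b$ gives $b\approx L^{2/3}$.

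*a) An integral estimate.* Let $\phi(y)=-\ln\big((1-y)_+\big)$, a convex nondecreasing function that may equal $\infty$. For real $0\le k\le m$, put

$$J(m,t,k)=\int_0^k\phi\Big(\frac t{m-x}\Big)dx,\qquad J_p(m,k)=J(m,pm,k).$$

For integers $m,k$ we have

$$e^{-J(m,t,k)}\le h(m,t,k)\le e^{-J(m,t-1,k)},\tag{3}$$

where the second inequality assumes $t\ge1$. Indeed, for $x\in[i,i+1)$ we have $\frac t{m-i}\le\frac t{m-x}$. We also have $\frac{t-1}{m-x}\le\frac t{m-i}$, unless $t\ge m-i$, in which case $h=0$.

Write $J_p(m,k)=mI_p(k/m)$, where $I_p(\theta)=\int_0^\theta\phi\big(p/(1-y)\big)dy$ is convex. Jensen's inequality gives

$$\sum_iJ_p(m_i,k_i)\ge J_p\Big(\sum_im_i,\sum_ik_i\Big).\tag{4}$$

In particular, $J_p(m,k)$ is nonincreasing in $m$. Convexity of $h$ and (3) give

$$u_L(k)\ge h(L,pL,k)\ge e^{-J_p(L,k)}.\tag{5}$$

*b) The assignment within a block.* Some prefixes of a uniform $t$-subset contain far too few copies. The next lemma, proved in Appendix B, removes this defect at a cost of six copies.

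**Lemma 2.** Let $b$ be a power of two, let $6\le t<b$ be an integer, and put $W=\min(t,b-t)$. There is a law $\nu_{b,t}$ on binary strings of length $b$ and weight $t$, with all marginals $t/b$, such that:

1. every string has at most twice its probability under the uniform law on strings of weight $t$;
2. always $|C_m-tm/b|\le25\sqrt W$ for all $m\le b$;
3. any $k$ given positions are all zero with probability at most $h(b,t-6,k)$.

*c) The general assignment.* Divide the indices into consecutive blocks. The size $b_j$ of block $j$ is the least power of two that is at least $j^2/(pq)$, so $j^2\le pqb_j<2j^2$.

The VMs in blocks $j\le50$ store everything. The blocks $j\ge51$ independently use the laws $\nu_{b_j,t_j}$, where

$$t_j=\lceil pb_j\rceil+2507.$$

For $j\ge51$ we have $qb_j\ge j^2>2508$, so $t_j<b_j$. Also $\min(t_j,b_j-t_j)\le2pqb_j+2508\le9j^2$. The deviation in property 2 is thus at most $75j$.

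If $L$ lies in block $j\ge51$, then

$$j^3/4\le\sum_{i<j}i^2\le pqL\le2j^3.\tag{6}$$

The first 50 blocks have total excess $O(1/p)$. Each later block has excess at most $2508$, spread evenly over its VMs. Together with (6), this proves the storage bounds in (a).

*d) Universality.* Fix $\mathcal T\subseteq[L]$ with $|\mathcal T|=k\ge1$, and let $L$ lie in block $j$. If $j\le50$, then $u(\mathcal T)=0$, so assume $j\ge51$. Let $\mathcal T_i$ be the part of $\mathcal T$ in block $i$, and let $k_i=|\mathcal T_i|$. Put $p'=p+2500/b_j$ and $q'=1-p'$.

For $51\le i\le j$ we have $t_i-7\ge p'b_i$. Property 3 and (3) give

$$u(\mathcal T_i)\le e^{-J_{p'}(b_i,k_i)}.\tag{7}$$

This holds trivially for $i\le50$ as well.

The last block needs a different bound. Let $m$ be the number of its indices in $[L]$, and set

$$D=76j,\qquad\Delta=4D/p',\qquad r=\min(k_j,\Delta).$$

We claim that

$$u(\mathcal T_j)\le(q')^r\,e^{-J_{p'}(m-r,\,k_j-r)}.\tag{8}$$

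If $k_j\le\Delta$, this follows from (7), because $J_{p'}(b_j,k_j)\ge k_j\phi(p')$.

Suppose $k_j>\Delta$, so that $p'm>4D$. By property 2, the first $m$ positions hold at least $p'm-75j$ copies. Under the uniform law these copies are uniformly located, given their number. Property 1 and (3) therefore give

$$u(\mathcal T_j)\le2h(m,p'm-75j,k_j)\le2e^{-J(m,\,p'm-D,\,k_j)}.$$

Split this integral at $\Delta$. Since $p'm-D\ge p'(m-\Delta)$, the part over $[\Delta,k_j]$ is at least $J_{p'}(m-\Delta,k_j-\Delta)$. On $[0,\Delta]$, the tangent to $\phi$ at $p'$ gives

$$\phi\Big(\frac{p'm-D}{m-x}\Big)\ge\phi(p')+\frac{p'x-D}{q'(m-x)}\ge\phi(p')+\frac{p'x-D}{q'(m-\Delta/4)}.$$

The last step holds because $p'x-D$ changes sign at $\Delta/4$. Now $\int_0^\Delta(p'x-D)\,dx=4D^2/p'$ and $p'q'm\le pqb_j+2500\le3j^2$. The part over $[0,\Delta]$ is hence at least

$$\Delta\phi(p')+\frac{4D^2}{3j^2}>\Delta\phi(p')+\ln2.$$

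This proves (8).

By independence of the blocks, (4), (7) and (8),

$$-\ln u(\mathcal T)\ge r\phi(p')+\int_r^k\phi\Big(\frac{p'(L-r)}{L-x}\Big)dx.\tag{9}$$

By (6), $(p'-p)L\ge2500j/8>4D\ge p'r$, so $p'(L-r)\ge pL$. Thus $pL/(L-x)$ is at most $p'$ for $x\le r$, and at most $p'(L-r)/(L-x)$ for $x\ge r$. The right side of (9) is therefore at least $J_p(L,k)$.

By (5), $u(\mathcal T)\le u_L(k)$. Lemma 1(c) completes the proof. $\blacksquare$

## IV. Extension to VMs without Additional Storage

Suppose now that every VM has the same storage limit $p$ as in [6]. By Theorem 1, pool $L$ cannot be matched for all $L$. We determine how much larger the pool must be.

**Theorem 2 (Optimal Pool Ratio).** Fix $p\in(0,1)$.

(a) If $|\mathcal Z_n|\le p$ for all $n$, and $\mathcal Z$ matches pool $\lceil\rho L\rceil$ on $[L]$ for all large $L$, then $\rho\ge4$.

(b) For every $\rho>4$, some assignment with $|\mathcal Z_n|=p$ matches pool $\lceil\rho L\rceil$ on $[L]$ for all large $L$. It also satisfies $u(\mathcal T)<q^{|\mathcal T|}$ for every finite $\mathcal T$ with $|\mathcal T|\ge2$.

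By (2), the assignment in (b) is never slower than DUSEC at the same tolerated loss. It also leaves strictly less data unstored whenever two or more VMs are available. Its construction is in Appendix D. We do not settle whether $\rho=4$ itself is attained.

*Proof of (a).* Since $u_\Lambda(1)=q$, Lemma 1(c) forces $|\mathcal Z_n|=p$. Directly from the definition,

$$u_\Lambda(2)=q^2-\frac{pq}{\Lambda-1}+\frac{\operatorname{Var}t}{\Lambda(\Lambda-1)},\qquad\operatorname{Var}t\le\frac14.$$

Fix $\rho'>\rho$. Applying Lemma 1(c) with $L=j$, we find $n_0$ such that $\operatorname{Cov}(X_i,X_j)\le-pq/(\rho'j)$ whenever $n_0\le i<j$. Therefore

$$0\le\frac1{pq}\operatorname{Var}\sum_{i=n_0}^n\frac{X_i}{\sqrt i}\le\sum_{i=n_0}^n\frac1i-\frac2{\rho'}\sum_{n_0\le i<j\le n}\frac1{i^{1/2}j^{3/2}}=\Big(1-\frac4{\rho'}\Big)\ln n+O(1).$$

Letting $n\to\infty$ gives $\rho'\ge4$, and hence $\rho\ge4$. $\blacksquare$

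## Appendix A: Proof of Lemma 1

(a) Group the datasets by the set of available VMs that store them. Connect a source to each group, with capacity equal to its measure. Connect each group to its VMs with infinite capacity, and connect VM $n$ to a sink with capacity $c\,s[n]$. By max-flow min-cut, the largest fraction computable in time $c$ is

$$\min_{\mathcal T\subseteq\mathcal N}\Big(1-u(\mathcal T)+c\sum_{n\in\mathcal N\setminus\mathcal T}s[n]\Big).$$

Requiring this to be at least $1-\epsilon$ gives (2).

(b) For MAN, the maximum in (2) is attained by the $k$ fastest VMs, for some $k$. For the given assignment, the average of $u(\mathcal T)$ over all $k$-subsets of $[L]$ is $\mathbb E\,h(L,C_L,k)$. This is at least $u_L(k)$, by Jensen's inequality for the piecewise linear interpolation of $h(L,\cdot,k)$ between integers. Choose a $k$-set with $u(\mathcal T)\ge u_L(k)$, give it the $k$ largest speeds, and apply (2).

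(c) Sufficiency follows term by term from (2). For necessity, take $\mathcal N=\mathcal T$ and $\epsilon=u_\Lambda(|\mathcal T|)$. Then $c_\Lambda$ is finite, so $c_{\mathcal Z}$ is finite, which forces $u(\mathcal T)\le\epsilon$. $\blacksquare$

## Appendix B: Proof of Lemma 2

*Construction.* Bisect $[b]$ recursively, with the root at level $0$. Call level $\ell$ *active* if $2^\ell\le\sqrt W/8$.

Consider an interval at an active level, with $2m$ positions and $\tau$ ones. Draw the number $\tau/2+d$ of ones in its left half from the hypergeometric law, conditioned on

$$|d|\le a_\ell:=2^{1-\ell/4}\sqrt W.$$

Continue independently in the two halves. At the first inactive level, place the ones uniformly. Since $a_\ell\ge2$ at active levels, the conditioning is well defined. The law is invariant under exchanging the two halves of any interval, so all marginals equal $t/b$.

*Properties 1 and 2.* Put $\bar t=b-t\ge W$. By induction on $\ell$, the number of ones in an interval at level $\ell$ is within $4\sqrt W$ of $t2^{-\ell}$. Let $w=\min(\tau,2m-\tau)$ and $z=m-\tau/2$. At an active level we have $4\sqrt W\le W2^{-\ell}/2$, and so

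$$w\le\tfrac32W2^{-\ell},\qquad z\ge\tfrac14\bar t\,2^{-\ell}.$$

At the first inactive level, $w\le12\sqrt W$.

Hoeffding's inequality for sampling without replacement [13], applied to the ones or to the zeros, gives $\Pr[|d|>y]\le2e^{-2y^2/w}$ for the unconditioned split. Set $\beta_\ell=2\exp(-5\cdot2^{\ell/2})$. Evaluating and integrating this tail bound yields

$$\Pr[|d|>a_\ell]\le\beta_\ell,\qquad\mathbb E\big[d^2;\,|d|>a_\ell\big]\le(a_\ell^2+w/2)\beta_\ell\le5W\beta_\ell.\tag{10}$$

Numerically, $\sum_{\ell\ge0}4^\ell\beta_\ell<1/40$.

Unconditioned splits would generate the uniform law. Conditioning multiplies the probability of a string by at most $\prod_\ell(1-\beta_\ell)^{-2^\ell}<2$. This is property 1.

At the midpoint of a split interval, the function $n\mapsto C_n-tn/b$ differs by $d$ from the average of its values at the endpoints. Its absolute value at all endpoints is thus at most $\sum_\ell a_\ell<13\sqrt W$. Inside a final interval it differs from its chord by at most $w\le12\sqrt W$. This is property 2.

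*The effect of one split.* Fix an active interval. For a uniform $\tau$-subset of $m_1$ left and $m_2$ right positions, let $F(m_1,m_2)$ be the probability that the left count is within $a_\ell$ of $\tau/2$. We claim that, if $k=k_1+k_2\le2m-\tau$, then

$$\frac{F(m-k_1,m-k_2)}{F(m,m)}\le1+k\eta_\ell,\qquad\eta_\ell:=\frac{200\cdot4^\ell\beta_\ell}{\bar t}.\tag{11}$$

First we show that balancing the two sides does not decrease $F$. The accepted counts form an integer interval $[x,y]$ with $x+y=\tau$. Suppose $m_1>m_2$, and move one position from left to right. The number of accepted subsets changes by

$$\binom{m_1-1}{y}\binom{m_2}{x-1}-\binom{m_1-1}{x-1}\binom{m_2}{y}.$$

This is nonnegative, because either the second product is zero or $\binom ny/\binom n{x-1}$ is nondecreasing for $n\ge m_2$.

Also $F(n,n-1)=F(n,n)$ when $\tau<2n$. To see this, delete a uniformly chosen zero position and use left–right symmetry. Hence, with $j=\lfloor k/2\rfloor$,

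$$F(m-k_1,m-k_2)\le F_j:=F(m-j,m-j).$$

If $j>z/2$, then $F_j-F_0\le\beta_\ell\le2j\beta_\ell/z$.

Suppose $j\le z/2$. Conditioning $j$ positions in each half to be zero reweights the law of $d$ by $(z-d)_j(z+d)_j$. This is proportional to

$$\omega(d)=\prod_{i=0}^{j-1}\Big(1-\frac{d^2}{(z-i)^2}\Big)_+,\qquad1-\frac{4jd^2}{z^2}\le\omega(d)\le1.$$

By (10),

$$1-F_j=\frac{\mathbb E[\omega;\,|d|>a_\ell]}{\mathbb E\,\omega}\ge1-F_0-\frac{20jW\beta_\ell}{z^2}.$$

In both cases, the lower bound on $z$ gives $F_j-F_0\le160k\,4^\ell\beta_\ell/\bar t$. Since $F_0\ge39/40$, (11) follows.

*Property 3.* We show, from the leaves upward, that $k$ given positions of an interval at level $\ell$ are all zero with probability at most

$$\exp\Big(k\sum_{i\ge\ell}\eta_i\Big)\,h(2m,\tau,k),$$

given its count $\tau$. This is immediate at the first inactive level.

At an active level, let the halves contain $k_1$ and $k_2$ of the positions, and let $\tau_1,\tau_2$ be their counts. By Bayes' rule, under the conditioned split,

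$$\mathbb E\big[h(m,\tau_1,k_1)\,h(m,\tau_2,k_2)\big]=h(2m,\tau,k)\,\frac{F(m-k_1,m-k_2)}{F(m,m)}$$

when $k\le2m-\tau$. Otherwise the left side is zero. The induction step now follows from (11).

At the root we obtain the bound $e^{5k/\bar t}h(b,t,k)$. If some level is active, then $\bar t\ge W\ge64$, so $e^{5/\bar t}\le1+6/\bar t$. Comparing factors gives $(1+6/\bar t)^kh(b,t,k)\le h(b,t-6,k)$. If no level is active, the law is uniform and property 3 is immediate. $\blacksquare$

## Appendix C: Converse Proof for Theorem 1

A universal assignment has $|\mathcal Z_n|\ge p$ by Lemma 1(c), so its excess is nondecreasing. It therefore suffices to prove (c). Fix a large $L$, and put $R_0=0$,

$$H_n=C_n-pn,\qquad B=2+\max_{0\le n\le L}R_n.$$

*Two consequences of the requirement.* In MAN for pool $n$, any $n-\lfloor pn\rfloor+1$ VMs store everything, so the time for exact computation is finite. The same must hold for $\mathcal Z$ on $[n]$. Hence $C_n\ge\lfloor pn\rfloor$ almost surely. Then $|H_n|\le H_n+2$, and

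$$\mathbb E|H_n|\le B\qquad(n\le L).\tag{12}$$

Next, fix $\mathcal T\subsetneq[L]$ with $|\mathcal T|=k$, and take $\mathcal N=[L]$. Give speed $1$ to the VMs outside $\mathcal T$, and let the other speeds tend to infinity. By (2), $c_{\mathcal Z}\ge u(\mathcal T)/L$. Since $u_L$ is nonincreasing and $u_L(L)=0$, the limit of $c_L$ is at most $u_L(k)$. With $t=\lfloor pL\rfloor$, we obtain

$$u(\mathcal T)\le L\Gamma_L\,h(L,t,k).\tag{13}$$

This also holds for $\mathcal T=[L]$, where the left side is zero.

*Comparison with independent storage.* Let $\lambda=10^{-8}p$. Form a random set $\mathcal Y\subseteq[L]$ by keeping each $n$ with $X_n=0$ independently with probability $1-\lambda$. Let $\mathcal G$ be the event $H_L\le8B$. There are $qL-H_L$ zeros, so

$$\Pr[\mathcal Y=\mathcal T,\ \mathcal G]\le u(\mathcal T)(1-\lambda)^k\lambda^{qL-k-8B}.$$

Let $Q$ be the law of $\mathcal Y$ when the $X_n$ are instead independent Bernoulli$(p)$. Under $Q$, indices belong to $\mathcal Y$ independently with probability $\theta=(1-\lambda)q$. A Binomial$(L,p)$ variable equals $t$ with probability at least $1/L$ for large $L$. Hence

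$$Q(\mathcal T)\ge L^{-1}h(L,t,k)(1-\lambda)^k\lambda^{qL+1-k}.$$

Combining these bounds with (13) gives, for every $\mathcal T$,

$$\Pr[\mathcal Y=\mathcal T,\ \mathcal G]\le L^2\Gamma_L\lambda^{-9B}\,Q(\mathcal T).\tag{14}$$

*A test that separates the two laws.* Set

$$b=\lceil10^8B^2/(pq)\rceil,\qquad\sigma=\sqrt{pqb}\ge10^4B,\qquad M=\lfloor L/b\rfloor.$$

Take $M$ disjoint intervals of length $b$ in $[L]$. Call an interval *quiet* if the number of elements of $\mathcal Y$ in it is within $\sigma/100$ of $\theta b$. Let $\mathcal F$ be the event that at least half of the intervals are quiet.

Under $Q$, the counts are independent binomials with variance $v\ge\sigma^2/2$. By Fourier inversion, each value has probability at most

$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2v\sin^2(x/2)}dx\le\sqrt{\frac\pi{8v}}<\frac1\sigma.$$

An interval is thus quiet with probability at most $(\sigma/50+1)/\sigma\le1/25$. A union bound gives $Q(\mathcal F)\le2^M25^{-M/2}=(2/5)^M$.

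Under the actual law, the number of zeros of $X$ in an interval is $qb$ minus an increment of $H$. By (12), its expected distance from $qb$ is at most $2B$, so its mean is at most $2qb$. Given $X$, the variance of the count of $\mathcal Y$ is at most $\lambda$ times the number of zeros. The expected distance of this count from $\theta b$ is therefore at most

$$2B+\sqrt{2\lambda qb}<4\cdot10^{-4}\sigma.$$

By Markov's inequality, each interval fails to be quiet with probability at most $0.04$, and so $\mathcal F$ fails with probability at most $0.08$. By (12), $\mathcal G$ fails with probability at most $1/8$.

Summing (14) over $\mathcal F$ now gives $\frac12\le L^2\Gamma_L\lambda^{-9B}(2/5)^M$. Taking logarithms, we get, for an absolute constant $A'$,

$$\frac{pqL}{B^2}\le A'\big(B\ln(2/p)+\ln(L\Gamma_L)\big).\tag{15}$$

Since $\ln(L\Gamma_L)=o(L^{1/3})$, this forces $B^3\ge pqL/(2A'\ln(2/p))$ for large $L$, which proves (c). $\blacksquare$

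The derivation of (15) does not use the growth condition on $\Gamma_L$. With no excess storage, $B=2$ and (15) gives $\Gamma_L=e^{\Omega(L)}$. This is the statement about online rounding in Section I.

## Appendix D: Achievability Proof of Theorem 2

Choose $\delta\in(0,1/2)$ with $4(1+\delta)(1+2\delta)/(1-\delta)^2\le\rho$. Below, $C$ denotes constants that depend only on $p$ and $\delta$. The integer $n_1\ge1/\delta$ is taken sufficiently large in terms of $p$ and $\delta$.

*Construction.* Use consecutive blocks of sizes $b_1=n_1$ and $b_a=\lceil\delta n_{a-1}\rceil$, where $n_a=b_1+\dots+b_a$. Then $1+\delta\le n_a/n_{a-1}\le1+2\delta$ and $b_a\ge\delta n_a/2$.

Put $\kappa^2=(1-\delta)p/q$, and define

$$w_{ra}=\kappa\Big(\frac{\mathbf 1[r=a]}{\sqrt{b_a}}-\frac{\sqrt{b_r}}{2n_a}\Big)\quad(r\le a),\qquad w_{ra}=0\quad(r>a).$$

Geometric growth gives $\sum_r|w_{ra}|\le C/\sqrt{n_a}$. Direct expansion gives

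$$\sum_rw_{ra}w_{ra'}=-\frac{\kappa^2}{4n_{a'}}\quad(a<a'),\qquad\sum_rw_{ra}^2=\frac{\kappa^2}{b_a}-\frac{3\kappa^2}{4n_a}.\tag{16}$$

Let $\xi_1,\xi_2,\dots$ be independent uniform signs, and set

$$G_a=\prod_r\frac{e^{w_{ra}\xi_r}}{\cosh w_{ra}}.$$

Then $\mathbb EG_a=1$ and $|G_a-1|\le C/\sqrt{n_a}$.

Given the signs, treat the blocks independently. In block $a$, round $x_a=qb_aG_a$ randomly to an adjacent integer $z_a$ with mean $x_a$. Set $X_n=0$ on a uniform $z_a$-subset of the block and $X_n=1$ elsewhere.

Let $y_a=\lceil x_a\rceil$. As $n_1\to\infty$, $y_a/b_a\to q$ uniformly in $a$ and the signs. We may therefore assume $1\le y_a\le b_a$ and $1/y_a-1/b_a\ge\kappa^2/b_a$. The assignment is then well defined, and $|\mathcal Z_n|=p$.

*A bound for all sets.* Condition on the signs and drop the block subscript. For $k\le y$, Bernoulli's inequality gives

$$\mathbb E(z)_k=(y)_k\Big(1-\frac{k(y-x)}y\Big)\le(y)_k(x/y)^k.$$

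So $k$ given positions of the block are all zero with probability

$$\frac{\mathbb E(z)_k}{(b)_k}\le\Big(\frac xb\Big)^k\prod_{i=0}^{k-1}\frac{1-i/y}{1-i/b}\le(qG)^k\exp\Big(-\binom k2\frac{\kappa^2}b\Big).\tag{17}$$

For $k>y$ the probability is zero, so the final bound still holds.

Now let $\mathcal T$ have $k$ elements, lying in blocks $a_1\le\dots\le a_k$. Then

$$\mathbb E\prod_iG_{a_i}=\prod_r\frac{\cosh\sum_iw_{ra_i}}{\prod_i\cosh w_{ra_i}}.$$

The function $\psi(x)=x^2/2-\ln\cosh x$ has $\psi''(x)=\tanh^2x$. It is therefore convex, with $\psi(x)\le x^4$ and $|\psi'(x)|\le|x|^3$. Bounding $\psi(\sum_iv_i)$ from below by the tangent at $v_1$ gives

$$\ln\frac{\cosh\sum_iv_i}{\prod_i\cosh v_i}\le\sum_{i<j}v_iv_j+\sum_{j\ge2}\big(v_j^4+|v_1|^3|v_j|\big).$$

Apply this with $v_i=w_{ra_i}$ and sum over $r$. We have $\sum_rw_{ra}^4\le C/n_a^2$. For $a>a_1$ and $r\le a_1$, we have $|w_{ra}|\le\kappa\sqrt{n_{a_1}}/n_a$, and hence

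$$\sum_r|w_{ra_1}|^3|w_{ra}|\le\frac C{n_{a_1}n_a}.$$

The error belonging to each $j\ge2$ is thus at most $C/(n_1n_{a_j})\le\delta\kappa^2/(4n_{a_j})$.

Multiply the bounds (17) over the blocks and average over the signs. The terms $\kappa^2/b_a$ in (16) cancel against those in (17), leaving

$$u(\mathcal T)\le q^k\exp\Big(-\frac{(1-\delta)^2p}{4q}\sum_{j=2}^k\frac{j-1}{n_{a_j}}\Big).\tag{18}$$

In particular, $u(\mathcal T)<q^k$ for $k\ge2$.

*Small sets.* Let $\mathcal T\subseteq[L]$ with $L\ge n_1$, and let $\Lambda=\lceil\rho L\rceil$. By (5), there is $\gamma=\gamma(p,\delta)>0$ such that, for $k\le\gamma L$,

$$u_\Lambda(k)\ge q^k\prod_{i=0}^{k-1}\Big(1-\frac{pi}{q(\Lambda-i)}\Big)\ge q^k\exp\Big(-\frac{(1+\delta)p}{q\Lambda}\binom k2\Big).$$

Every $n_{a_j}$ in (18) is at most $(1+2\delta)L$. The choice of $\delta$ therefore gives $u(\mathcal T)\le u_\Lambda(k)$.

*Large sets.* Let $k=\theta L$ with $\gamma<\theta\le1$. Ignore the blocks with $n_a\le\sqrt L$, which contain at most $\sqrt L$ elements of $\mathcal T$. In every other block, $b_a-z_a-1\ge p_Lb_a$, where $p_L=p-CL^{-1/4}$.

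The blocks meeting $[L]$ have total size at most $2L$. Condition on the counts $z_a$ and apply (3) and (4). Together with (5) and $\Lambda\ge4L$, this gives

$$-\frac{\ln u(\mathcal T)}L\ge2I_{p_L}\Big(\frac{\theta-L^{-1/2}}2\Big),\qquad-\frac{\ln u_\Lambda(k)}L\le4I_p\Big(\frac\theta4\Big).\tag{19}$$

If $\theta\ge3q$, the first bound is infinite for large $L$, so $u(\mathcal T)=0$.

Suppose that $u(\mathcal T)>u_\Lambda(k)$ occurred for arbitrarily large $L$ with $\theta<3q$. Pass to a subsequence on which $\theta\to\theta^*\in[\gamma,\min(1,3q)]$. Fatou's lemma and (19) give $2I_p(\theta^*/2)\le4I_p(\theta^*/4)<\infty$. But the integrand defining $I_p$ is strictly increasing where it is finite, so $2I_p(\theta^*/2)>4I_p(\theta^*/4)$. This is a contradiction.

Thus $u(\mathcal T)\le u_\Lambda(|\mathcal T|)$ for all $\mathcal T\subseteq[L]$ once $L$ is large, and Lemma 1(c) completes the proof. $\blacksquare$
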